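# Relative Regression on Riemannian Manifolds without the Volume Density: Minimax Rates under Curvature Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel estimators of the relative regression function on a Riemannian manifold use geodesic distances and the volume density function. We determine what is lost without the volume density. We consider closed $d$-dimensional manifolds with injectivity radius bounded below, and with bounds on the curvature and its first $m$ covariant derivatives. The inverse moment functions lie in a $C^k$ ball and satisfy moment and nondegeneracy conditions. Among estimators that use at each point only the responses and the distances to that point, the minimax uniform risk, in the worst case over these manifolds, has order $(\log n/n)^{\beta/(2\beta+d)}$. Here $\beta=\min(k,m+4)$ if $d\ge3$, and $\beta=k$ if $d=2$. With the volume density, the order $k$ is attained in every dimension. The lower bound rests on nearly round spheres carrying a smooth function whose value at a point is almost invisible in its means over the geodesic spheres about that point.

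**Keywords**— Riemannian manifolds, Relative regression, Volume density, Distance-based estimators, Minimax lower bound.

## 1 Introduction

For a positive response $Y$, the predictor with the smallest mean squared relative error is $r(p)=\mathbb E[Y^{-1}|X=p]/\mathbb E[Y^{-2}|X=p]$. [Park and Stefanski, 1998] derived this formula, and [Jones et al., 2008] studied its kernel estimation.

For a covariate on a Riemannian manifold, [Pelletier, 2005, Pelletier, 2006] introduced kernels of the geodesic distance divided by the volume density function $\theta$. [Khardani and Samir, 2020] applied these kernels to relative regression. Under two derivatives, they give the uniform rate $(\log n/n)^{2/(d+4)}$ on a fixed manifold. [Bae and Polonik, 2026] and [Im and Jeon, 2026] also analyse local smoothers, with constants that depend on the manifold.

With more derivatives, kernels of higher order give the faster rates of [Stone, 1982]. However, $\theta$ is seldom explicit outside symmetric spaces, and evaluating it requires solving the Jacobi equation along each geodesic. It is therefore natural to ask how far the rate can be improved using distances alone.

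In Euclidean space nothing is lost. [Okuno and Shimodaira, 2020] and [Cao et al., 2021] attain the optimal rates of every order from the distances to the evaluation point. The closest lower bound is due to [Cattaneo et al., 2026]. They show that, along an irregular boundary in the plane, distance-based estimators cannot beat $n^{-1/4}$, up to logarithms. For densities on unknown submanifolds, [Berenfeld and Hoffmann, 2021] obtained an upper bound governed by the smaller of the regularities of the density and of the embedding. They asked whether this limitation is real. We do not settle their question, but we answer a related intrinsic one for regression.

In this paper we find the exact minimax rate of distance-based estimators, in the worst case over closed manifolds with given curvature and injectivity bounds.

- In dimension $d\ge3$, a bound on the curvature allows exactly four derivatives to be exploited. Each bounded derivative of the curvature allows exactly one more. The lower bound covers all distance-based estimators, linear or not, even when they know the metric.
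- On surfaces, a bound on the curvature allows every derivative to be exploited.

Section 2 fixes the notation and defines the estimators. Section 3 states the results. Section 4 describes the unfavourable spheres and some consequences, and Section 5 contains the proofs.

## 2 Preliminaries and estimators

### 2.1 Geometric background

Let $(\mathcal M,g)$ be a smooth, closed, connected Riemannian manifold of dimension $d\ge2$. We write $d_g$, $\nu_g$, $R$ and $inj_g(\mathcal M)$ for its distance, volume measure, curvature tensor and injectivity radius. We put $\Delta=\operatorname{tr}\nabla^2$ and
$$\|u\|_{k,g}=\max_{0\le j\le k}\ \sup_{\mathcal M}|\nabla^ju|,$$
where $\nabla^ju$ is the full covariant derivative.

In polar coordinates $q=\exp_p(t\omega)$, with $t<inj_g(\mathcal M)$, the volume density is defined by $d\nu_g=\theta_p(q)\,t^{d-1}dt\,d\omega$; see [Besse, 1978]. Let $\mathsf R(t)$ be the matrix of $R(\cdot,\gamma')\gamma'$ in a parallel orthonormal frame normal to the geodesic $\gamma(t)=\exp_p(t\omega)$. Writing the Jacobi matrix as $tB(t)$, we have
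$$\theta_p(\gamma(t))=\det B(t),\qquad B=\mathrm{Id}-\mathcal T(\mathsf RB),\qquad \mathcal TF(t)=\frac1t\int_0^t(t-\tau)\,\tau F(\tau)\,d\tau. \tag{1}$$
By Gronwall's inequality, a bound on $R$ implies that $B$ is bounded and that $\theta_p(\gamma(t))=1+O(t^2)$ for $t\le1$.

### 2.2 Model and the estimator

Let $(X_i,Y_i)_{i\le n}$ be independent copies of $(X,Y)\in\mathcal M\times(0,\infty)$, where $X$ has density $f$ with respect to $\nu_g$. Set
$$r_\ell(p)=\mathbb E[Y^{-\ell}|X=p],\qquad \psi_\ell=r_\ell f,\qquad r=\psi_1/\psi_2 .$$
Given weights $W_p$, define
$$r_n(p)=\frac{\psi_{1,n}(p)}{\psi_{2,n}(p)},\qquad \psi_{\ell,n}(p)=\frac1n\sum_{i=1}^nW_p(X_i)Y_i^{-\ell}. \tag{2}$$
We set $r_n=0$ if the denominator vanishes, and we clip $r_n$ to $[0,L^2]$, with $L$ as in Section 3.

The *uncorrected* weights are $W_p(q)=h^{-d}K(d_g(p,q)/h)$. The *corrected* weights are these divided by $\theta_p(q)$, as in [Khardani and Samir, 2020].

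An estimator $\hat r$ is *distance-based* if, for every $p$,
$$\hat r(p)=T_p\big((d_g(p,X_i),Y_i)_{i\le n}\big).$$
The measurable map $T_p$ may depend in any way on $n$, $p$ and $(\mathcal M,g)$. This class contains the uncorrected estimator, nearest-neighbour rules and local polynomials in the distance. The mutual distances $d_g(X_i,X_j)$ are not available to $T_p$.

## 3 Assumptions and main results

Fix integers $d\ge2$, $k\ge2$, $m\ge0$ and a number $L\ge1$. The letters $c,C$, and the constants in $O(\cdot)$ and $\asymp$, depend only on the fixed parameters and on the kernel.

**Assumption H1.** $inj_g(\mathcal M)\ge1/L$, and $|\nabla^jR|\le L$ for $0\le j\le m$.

**Assumption H2.** $1/L\le f\le L$.

**Assumption H3.** $\psi_\ell\in C^k$ and $\|\psi_\ell\|_{k,g}\le L$ for $\ell=1,2$, and $\psi_2\ge1/L$.

**Assumption H4.** $r_{d+7}\le L$ on $\mathcal M$.

**Assumption H5.** $K$ is Lipschitz on $[0,\infty)$ and vanishes on $[1,\infty)$. Moreover $\int_0^1K(t)t^{d-1}dt=1$, and $\int_0^1K(t)t^{d-1+j}dt=0$ for $1\le j\le k^2+2k$.

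### Discussion of the assumptions

For $m=0$, H1 controls only the curvature and the injectivity radius. These are the two quantities in the bandwidth condition of [Khardani and Samir, 2020]. For $k=2$, H3 is a quantitative form of their smoothness condition. H4 is needed only for the upper bounds, since the lower bounds use a uniform design and $Y\in\{1,2\}$. A suitable polynomial times $(1-t)_+$ satisfies H5.

Define
$$\mathcal R_n^{\rm dist}=\sup_{(\mathcal M,g)}\ \inf_{\hat r}\ \sup_P\ \mathbb E_P\sup_{p\in\mathcal M}|\hat r(p)-r(p)|,$$
where $(\mathcal M,g)$ satisfies H1, $\hat r$ is distance-based, and the law $P$ satisfies H2–H4. Expectations are outer expectations where necessary. Let $\mathcal R_n$ be the same quantity with the infimum over all estimators. Put
$$\beta=\begin{cases}k,&d=2,\\ \min(k,m+4),&d\ge3.\end{cases}$$

**Theorem 3.1** *There is $L_0(d)$ such that, for $L\ge L_0(d)$ and all large $n$,*
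$$\mathcal R_n^{\rm dist}\asymp\Big(\frac{\log n}{n}\Big)^{\beta/(2\beta+d)},\qquad \mathcal R_n\asymp\Big(\frac{\log n}{n}\Big)^{k/(2k+d)}.$$
*The first rate is attained by the uncorrected estimator with a kernel satisfying H5 and $h=(\log n/n)^{1/(2\beta+d)}$. For the risk at a single point $p$, with the outer supremum taken over $(\mathcal M,g,p)$, the same statements hold with $\log n$ replaced by $1$.*

The rate of $\mathcal R_n$ is the classical one and is included for comparison. It is attained by the corrected estimator, evaluated on a fine net.

**Corollary 3.2** *Let $m=0$, $k\ge5$ and $L\ge L_0(d)$. If $d\ge3$, then*
$$\mathcal R_n^{\rm dist}\asymp(\log n/n)^{4/(d+8)},$$
*which is polynomially larger than $\mathcal R_n$. If $d=2$, then $\mathcal R_n^{\rm dist}\asymp\mathcal R_n$.*

The lower bound comes from the following example. Here $g_0$ is the round metric on $\mathbb S^d$.

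**Theorem 3.3** *Let $d\ge3$, $m\ge0$, $k\ge2$ and $\eta>0$. There is a unit-speed arc of a great circle $(p_a)_{a\in[\pi/4,\pi/3]}$ with the following property. For every small $\delta>0$, there are a smooth metric $g$ and smooth functions $u_a$ on $\mathbb S^d$ such that:*

*(i) $\|g-g_0\|_{C^{m+2}(g_0)}\le\eta$, $g=g_0$ near each $p_a$, and $d_g(p_a,\cdot)=d_{g_0}(p_a,\cdot)$;*

*(ii) $\|u_a\|_{k,g}\le C$ and $u_a(p_a)\ge c\,\delta^{m+4}$;*

*(iii) for $0<\rho<\pi$, the mean of $u_a$ over the $g$-sphere of radius $\rho$ about $p_a$ has absolute value at most $C\delta^{m+4}(1+\rho/\delta)^{-d-1}$.*

*The constants $c,C>0$ do not depend on $\delta$ or $a$.*

Seen through distances, $u_a$ thus looks like a bump of width $\delta$ and height $\delta^{m+4}$, however large $k$ is.

The unfavourable metric will depend on $n$, and this is unavoidable. A fixed smooth closed manifold satisfies H1 for every $m$, with a constant $L$ depending on $m$.

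## 4 Applications

### 4.1 A deformed sphere

Let $d\ge3$. Write the points of $\mathbb S^d$ as
$$x=(\cos t,\ \sin t\cos s,\ \sin t\sin s\ \omega),\qquad t,s\in[0,\pi],\quad \omega\in\mathbb S^{d-2},$$
and put $z=\cos s$. The round volume is $\sin^{d-1}t\,w_0(z)\,dt\,dz\,d\omega$, where $w_0(z)=(1-z^2)^{(d-3)/2}$ for $|z|<1$ and $w_0=0$ elsewhere.

Let $p_a$ be the point $t=a$, $s=0$. The round distance $\rho_a$ to $p_a$ satisfies
$$\cos\rho_a=\cos a\cos t+z\sin a\sin t. \tag{3}$$
For $a\in[\pi/4,\pi/3]$, the ball $B_a=\{\rho_a\le1/2\}$ lies in $\{x_2>1/4\}$, because $\sin(\pi/4-1/2)>1/4$.

Let $\varepsilon=\eta'\delta^{m+4}$, where $\eta'\in(0,1)$ is a small constant. Define
$$w_\varepsilon(z)=w_0((1+\varepsilon)z),\qquad \tilde a=\arctan\frac{\tan a}{1+\varepsilon},\qquad v_a(t)=\int_{\tilde a}^t\sin^{1-d}\tau\,d\tau .$$
The function $v_a$ is harmonic on the round sphere away from the poles. It vanishes at $p_{\tilde a}$, while $v_a(p_a)\asymp\varepsilon$. The idea is that replacing $w_0$ by $w_\varepsilon$ makes the spheres about $p_a$ average $v_a$ as though they were centred at $p_{\tilde a}$.

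The weight $w_\varepsilon$ must first be repaired near $z=1$. Put $y=(1-z)/\delta^2$. Fix a smooth $\zeta$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Fix $\varphi_0,\varphi_1\in C_c^\infty(1,2)$ with $\int y^i\varphi_j(y)dy=\mathbf 1_{i=j}$ for $i,j\in\{0,1\}$. For $0\le z<1$, set
$$D_0=\zeta(y)(w_0-w_\varepsilon),\qquad D=D_0-\delta^{-2}\sum_{j=0}^1\Big(\int_0^1D_0\,y^jdz\Big)\varphi_j(y),\qquad w=w_\varepsilon+D.$$
Then $w=w_0$ for $y\le1$, and $D=0$ for $y\ge2$. Also
$$\int_0^1D\,dz=\int_0^1zD\,dz=0. \tag{4}$$

Fix a smooth cutoff $\chi(x_2)$, equal to $1$ for $x_2\ge1/4$ and to $0$ for $x_2\le1/8$. The metric is
$$g=dt^2+\sin^2t\,\big(ds^2+J^{2/(d-2)}\sin^2s\ g_{\mathbb S^{d-2}}\big),\qquad J=1+\chi\cdot\Big(\frac w{w_0}-1\Big). \tag{5}$$
Its volume measure is $J\,d\nu_{g_0}$.

### 4.2 Consequences for other estimators

A common substitute for $\theta_p(\exp_pv)$ is a Taylor polynomial in $v$, such as $1-\mathrm{Ric}_p(v,v)/6$. Since $g$ is round near $p_a$, every such polynomial at $p_a$ is a function of $|v|$ alone. The proof of the lower bound uses the estimator only at the points $p_a$. Hence replacing $\theta$ in (2) by a Taylor polynomial of any order cannot improve on the rate of $\mathcal R_n^{\rm dist}$.

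The laws in the lower bound have a binary response, and the same proof applies to $\mathbb E[Y|X=p]$. So for $d\ge3$ and $k>4$, the Euclidean rates of [Cao et al., 2021] cannot hold uniformly under curvature and injectivity bounds alone.

## 5 Proofs and auxiliary results

**Lemma 1** *Assume H1 and H5. Let $\|u\|_{k,g}\le1$, $u(p)=0$ and $h<1/L$. Then $\int W_pu\,d\nu_g$ is $O(h^k)$ for the corrected weights, and $O(h^{\min(k,m+4)})$ for the uncorrected weights.*

**Lemma 2** *If moreover $d=2$, then $\int W_pu\,d\nu_g=O(h^k)$ for the uncorrected weights.*

**Lemma 3** *Assume H1–H5. Let $2\le\alpha\le k$ and $h=(\log n/n)^{1/(2\alpha+d)}$, and let $\mathcal N$ be a maximal $n^{-2}$-separated subset of $\mathcal M$. For either choice of weights and large $n$, with probability at least $1-Ch^\alpha$,*
$$\max_{\ell=1,2}\ \sup_{p\in\mathcal N}|\psi_{\ell,n}(p)-\mathbb E\psi_{\ell,n}(p)|\le Ch^\alpha .$$
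*For the uncorrected weights, $\mathcal N$ may be replaced by $\mathcal M$.*

Let $\mu$ be the normalized volume measure. For a measurable $u$ with $|u|\le1/4$, let $P_u$ be the law with $X\sim\mu$, $Y\in\{1,2\}$ and $\mathbb P(Y=2|X)=\frac12+u(X)$. Under $P_u$,
$$r_1=\frac34-\frac u2,\qquad r_2=\frac58-\frac{3u}4,\qquad r=\frac65+\frac{16u}{25-30u}. \tag{6}$$

**Lemma 4** *Let $u_1,\dots,u_N$ be continuous, with $|u_i|\le1/4$ and $u_i(p_i)\ge\sigma>0$. Let $\bar u_i$ be the conditional expectation of $u_i$ under $\mu$ given $d_g(p_i,\cdot)$. Suppose that*
$$\frac1{N^2}\sum_{i,j}\exp\Big(4n\int|\bar u_i\bar u_j|\,d\mu\Big)\le\frac32. \tag{7}$$
*Then every distance-based estimator satisfies $\mathbb E\max_i|\hat r(p_i)-r(p_i)|\ge\sigma/16$ under one of $P_0,P_{u_1},\dots,P_{u_N}$. If $u_i=\bar u_i$ for all $i$, this holds for every estimator.*

**Proof of Theorem 3.1.**

*Upper bounds.* Let $\alpha=\beta$ for the uncorrected weights and $\alpha=k$ for the corrected weights. The function $\psi_1-r(p)\psi_2$ vanishes at $p$ and has bounded $C^k$ norm. Lemmas 1 and 2 therefore give
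$$\mathbb E[\psi_{1,n}(p)-r(p)\psi_{2,n}(p)]=O(h^\alpha).$$
Also $\mathbb E\psi_{2,n}(p)=|\mathbb S^{d-1}|\psi_2(p)+O(h)\ge c$ for small $h$. Before clipping,
$$r_n(p)-r(p)=\frac{\psi_{1,n}(p)-r(p)\psi_{2,n}(p)}{\psi_{2,n}(p)},$$
and clipping cannot increase the error, since $0\le r\le L^2$.

On the event of Lemma 3 the error is thus $O(h^\alpha)$. Off this event it is at most $L^2$. For the corrected weights we use the estimate at the nearest point of $\mathcal N$, which adds $O(n^{-2})$ because $r$ is Lipschitz. This proves the uniform upper bounds.

At a single point, take $h=n^{-1/(2\alpha+d)}$. Then $\operatorname{Var}\psi_{\ell,n}(p)\le C/(nh^d)=Ch^{2\alpha}$. The numerator has $L^1$ norm $O(h^\alpha)$, and the denominator is below $c/2$ with probability $O(h^{2\alpha})$. This proves the pointwise upper bounds.

*Lower bounds.* We use two families, each with a small constant $\gamma>0$.

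- For $\alpha=k$, take the round sphere and the functions $\gamma\delta^k\zeta(\rho_a/\delta)$, where $p_a$ runs along an arc of a great circle. These functions depend only on the distance to $p_a$.
- For $\alpha=m+4$ and $d\ge3$, take the metric of Theorem 3.3 and the functions $\gamma u_a$.

In the second family, take $\eta$ so small that the sectional curvatures lie in $[3/4,5/4]$, that $|\nabla^jR|\le1$ for $1\le j\le m$, and that $\frac12\le d\nu_g/d\nu_{g_0}\le2$. By [Klingenberg, 1961], a closed simply connected manifold with sectional curvatures in $(\Lambda/4,\Lambda]$ has injectivity radius at least $\pi/\sqrt\Lambda$. Thus H1 holds for $L\ge L_0(d)$. For small $\gamma$, the functions of both families have $C^k$ norm at most $1/4$. By (6), their laws and $P_0$ satisfy H2–H4, after enlarging $L_0(d)$ if necessary.

Take $\delta=(\log n/n)^{1/(2\alpha+d)}$. Choose $N\asymp\delta^{-1/2}$ points $p_i$ of the arc at mutual distances at least $\sqrt\delta$, and let $u_i$ be the corresponding functions. In both families,
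$$u_i(p_i)\ge c\gamma\delta^\alpha,\qquad |\bar u_i|\le C\gamma\delta^\alpha\big(1+d_g(p_i,\cdot)/\delta\big)^{-d-1}.$$
Every point is at distance at least $d_g(p_i,p_j)/2$ from $p_i$ or from $p_j$. Moreover $\int(1+d_g(p_i,\cdot)/\delta)^{-d-1}d\mu\le C\delta^d$. Hence
$$4n\int|\bar u_i\bar u_j|\,d\mu\le C\gamma^2(\log n)\big(1+d_g(p_i,p_j)/\delta\big)^{-d-1}.$$
The diagonal terms in (7) contribute at most $n^{C\gamma^2}/N$, which tends to $0$ if $\gamma$ is small. The other terms contribute at most $\exp(C\delta^{(d+1)/2}\log n)\to1$. Lemma 4 now gives the lower bound $c\delta^\alpha$. It holds for all estimators with the first family, and for distance-based estimators with the second.

For a single point, take $N=1$ and $\delta=n^{-1/(2\alpha+d)}$. Then (7) again holds for small $\gamma$. ∎

Corollary 3.2 is a special case. We turn to the example, with the notation of Section 4.1.

**Lemma 5** *For small $\delta$, we have $\int_0^1|D|\,dz\le C\varepsilon\delta^{d-3}$. For every $j\ge0$, with $\nabla_0$ the round connection,*
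$$|\nabla_0^j(J-1)|+|\nabla_0^j(g-g_0)|\le C_j\,\varepsilon\,s^{-2-j}\,\mathbf 1_{s\ge\delta}, \tag{8}$$
*where $C_j$ does not depend on $\eta'$. Moreover $d_g(p_a,\cdot)=\rho_a$.*

For a function $\phi(t,z)$, let $I_\phi(\rho)$ be its integral over the $g$-sphere of radius $\rho$ about $p_a$. By the coarea formula, this is the round integral of $\phi J$ over the same set.

Let $\rho\le1/2$. Solving (3) for $t$ gives $t_\pm=\arctan(z\tan a)\pm\tau$, where
$$\sin^2\tau=\frac{\sin^2\rho-(1-z^2)\sin^2a}{1-(1-z^2)\sin^2a},\qquad E:=\partial_\rho\tau=\Big(1-\frac{(1-z^2)\sin^2a}{\sin^2\rho}\Big)^{-1/2}.$$
Since $\chi=1$ on $B_a$,
$$I_\phi(\rho)=|\mathbb S^{d-2}|\int w(z)\,E\,\Psi_\phi\,dz,\qquad \Psi_\phi=\sum_\pm\phi(t_\pm,z)\sin^{d-1}t_\pm. \tag{9}$$
The integral runs over the $z\in(0,1)$ with $(1-z^2)\sin^2a<\sin^2\rho$.

**Lemma 6** *For small $\delta$ and $0<\rho\le1/2$,*
$$|I_{v_a}(\rho)|\le C\varepsilon\,\rho^{d-1}(1+\rho/\delta)^{-d-1}.$$

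**Proof of Theorem 3.3.** By (8), $\|g-g_0\|_{C^{m+2}}\le C\varepsilon\delta^{-m-4}=C\eta'$. So Lemma 5 gives (i) for small $\eta'$.

It remains to cut off $v_a$. Near the axis $s=0$, the high derivatives of $g$ are large. The cutoff must therefore depend only on $t$ there, and it must not spoil the spherical means.

Fix a smooth even $\xi$ with values in $[0,1]$, equal to $1$ on $[-\frac1{10},\frac1{10}]$ and to $0$ outside $[-\frac15,\frac15]$. Put
$$\phi=\xi(t-a)\,\xi(s)\,v_a(t),\qquad Z=1-\xi(20s).$$
Since $\rho_a\le|t-a|+s$, the function $\phi$ is supported in $\{\rho_a\le2/5\}$. On $B_a$ we have $|t-a|\le\rho_a$ and $\sin s\le\sin\rho_a/\sin a$. Hence $\phi=v_a$ on $\{\rho_a\le1/20\}$. Define
$$u_a=\phi-\big(1-\xi(4\rho_a)\big)\,Z\,\frac{I_\phi(\rho_a)}{I_Z(\rho_a)},$$
where the second term is taken to be $0$ unless $1/40\le\rho_a\le1/2$.

Each sphere of radius $\rho\in[1/40,1/2]$ contains an open piece on which $Z=1$. Compactness and $J\ge1/2$ give $I_Z\ge c$ on this interval.

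On the same interval, each derivative of $I_Z$ and $I_\phi$ is bounded uniformly in $\delta$ and $a$. For $I_Z$ and $I_{Z\phi}$, this follows from (8), since $Z=0$ for $s\le1/200$. For $I_{(1-Z)\phi}$, it follows by differentiating (9). Indeed only $s\le1/100$ contributes, so $(1-z^2)\sin^2a\le\frac12\sin^2\rho$, and $w$ is bounded.

By construction,
$$I_{u_a}(\rho)=\xi(4\rho)I_\phi(\rho)=\xi(4\rho)I_{v_a}(\rho)\qquad(\rho\le1/2),$$
and $u_a=0$ for $\rho_a\ge2/5$. Since $I_1(\rho)\asymp\rho^{d-1}$ for $\rho\le1/2$, Lemma 6 gives (iii). Also $u_a(p_a)=v_a(a)\asymp\varepsilon$.

Finally we bound $\|u_a\|_{k,g}$. On $B_a\cap\{s\ge1/400\}$, each round derivative of $g$ and of $u_a$ is uniformly bounded, which suffices.

On $B_a\cap\{s<1/200\}$ we have $u_a=\xi(t-a)v_a(t)$. There $g=dt^2+\sin^2t\,g'$, with $g'$ independent of $t$. For any such metric,
$$\nabla dt=\cot t\,(g-dt\otimes dt).$$
By induction, $\nabla^ju_a$ is a linear combination of permuted tensor products of $g$ and $dt$. Its coefficients are bounded functions of $t$ that do not involve $g'$. Hence $|\nabla^ju_a|\le C_j$, which proves (ii). ∎

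### 5.1 Appendix

**Proof of Lemma 1.** For a unit vector $\omega\in T_p\mathcal M$, put $U(t)=u(\exp_pt\omega)$ and $\vartheta(t)=\theta_p(\exp_pt\omega)$. Then $U(0)=0$, and $U$ has $k$ bounded derivatives. With the corrected weights, $\vartheta$ cancels in polar coordinates. Taylor's formula and H5 give the first claim.

Say that $F\in\mathcal E_j$ if, on $[0,1/L)$, it equals a polynomial of degree less than $j$ with bounded coefficients, plus $O(t^j)$. Thus $\mathcal E_0$ consists of the bounded functions. Each $\mathcal E_j$ is stable under products, and $\mathcal T$ maps $\mathcal E_j$ into $\mathcal E_{j+2}$. We have $\mathsf R\in\mathcal E_m$ and $B\in\mathcal E_0$. Iterating (1) gives $B\in\mathcal E_{m+2}$, and so $\vartheta\in\mathcal E_{m+2}$.

Write $[F](t)=\int_{\mathbb S^{d-1}}(F\theta_p)(\exp_pt\omega)\,d\omega$. The divergence theorem on the ball of radius $t$ gives
$$t^{d-1}[\partial_tu](t)=\int_0^t[\Delta u](\tau)\,\tau^{d-1}d\tau .$$
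Consequently,
$$[u](t)=[u-t\,\partial_tu](t)+t^{2-d}\int_0^t[\Delta u](\tau)\,\tau^{d-1}d\tau. \tag{10}$$

Let $j=\min(k,m+4)-2$, so that $\vartheta\in\mathcal E_j$. The linear terms cancel in $U-tU'$, which therefore lies in $t^2\mathcal E_j$. The restriction of $\Delta u$ to the geodesic lies in $\mathcal E_j$. So both terms of (10) lie in $t^2\mathcal E_j$. By H5,
$$\int W_pu\,d\nu_g=h^{-d}\int_0^hK(t/h)\,[u](t)\,t^{d-1}dt=O(h^{j+2}).\qquad∎$$

**Proof of Lemma 2.** By Lemma 1 we may assume $k\ge5$. Put $l=k-2$. Fix $\omega$, keep the notation $U,\vartheta$, and let $\kappa(t)$ be the Gauss curvature along the geodesic. Both $U$ and $\kappa$ are defined on all of $\mathbb R$, and $|\kappa|\le C$. We shall show that $\kappa$ can be irregular only where $U$ is small.

*Step 1: odd derivatives.* Take a parallel orthonormal frame $e_1,e_2$ along the geodesic, with $e_1$ its velocity. For $T=\nabla^ju$, the Ricci identity reads
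$$\nabla^2_{e_1,e_2}T-\nabla^2_{e_2,e_1}T=\pm\kappa\,\mathcal JT.$$
Here $\mathcal J$ is the sum, over the $j$ slots of $T$, of the rotation by $\pi/2$ in that slot. Its eigenvalues are $\sqrt{-1}\,(\pm1\pm\dots\pm1)$, with $j$ signs. Hence $\mathcal J$ is invertible when $j$ is odd.

For odd $j$, it follows that $\kappa U^{(j)}$ is a fixed linear combination of components of $\nabla^{j+2}u$. Differentiating along the geodesic gives
$$|(\kappa U^{(j)})^{(i)}|\le C\qquad(j\text{ odd},\ i+j\le l). \tag{11}$$

*Step 2: individual products.* We claim that
$$|\kappa^{(i)}U^{(j)}|\le C\qquad(j\ge1,\ i+j\le l). \tag{12}$$
We use induction on $i$. The case $i=0$ is clear. Let $i\ge1$. For odd $j$, the claim follows from (11), Leibniz's rule and the induction hypothesis.

Let $j$ be even, and put $F=U^{(j-1)}$ and $G=\kappa^{(i)}$. Apply (11) to $(\kappa F)^{(i+1)}$. Together with the induction hypothesis and the bound on $u$, this gives
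$$|G'F+(i+1)GF'|\le C_1,\qquad |\kappa^{(i-1)}F''|\le C,\qquad |F^{(i+1)}|\le C. \tag{13}$$

We bound $|GF'|$ at an arbitrary point, which we translate to $0$. Put $G_0=|G(0)|$ and $F_1=|F'(0)|$. We may suppose $G_0F_1>C_1$. After changing the signs of $F$, $t$ and $\kappa$ as needed, we have $F(0)\ge0$, $F'(0)<0$ and $G(0)>0$. Let $\lambda\in(0,1]$ be maximal such that $F'\le-F_1/2$ on $[0,\lambda]$.

At any point of $[0,\lambda]$ where $G\ge G_0$, (13) gives $G'F\ge G_0F_1-C_1>0$. If also $F\ge0$ there, then $F>0$ and $G'>0$. By continuity, the conditions $F\ge0$ and $G\ge G_0$ therefore persist on all of $[0,\lambda]$. An $i$-th finite difference of the bounded function $\kappa$ now yields
$$G_0\lambda^i\le C. \tag{14}$$
If $\lambda=1$, then $G_0F_1\le C$ and we are done.

Otherwise $F'(\lambda)=-F_1/2$. The derivative of $\kappa^{(i-1)}$ is at least $G_0$ on $[0,\lambda]$. So $|\kappa^{(i-1)}|\ge G_0\lambda/4$ on the first or the last quarter of this interval. On that quarter, (13) gives $|F''|\le C/(G_0\lambda)$.

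On all of $[0,\lambda]$, the function $F''$ differs from a polynomial of degree at most $i-2$ (zero if $i=1$) by at most $C\lambda^{i-1}$. By (14), this error is at most $C/(G_0\lambda)$. The maximum of a polynomial of bounded degree on an interval is at most a constant times its maximum on a quarter of that interval. Hence $|F''|\le C/(G_0\lambda)$ on $[0,\lambda]$. Integrating gives $F_1/2\le C/G_0$, which proves (12).

*Step 3: polynomial approximation.* Let $\|\cdot\|$ be the supremum norm on $[0,h]$. Choose $j\in\{1,\dots,l\}$ maximizing $(2h)^j\|U^{(j)}\|$. Since $U(0)=0$,
$$\|U\|\le h\|U'\|\le(2h)^j\|U^{(j)}\|.$$
If $j<l$, then $h\|U^{(j+1)}\|\le\frac12\|U^{(j)}\|$, so $|U^{(j)}|\ge\frac12\|U^{(j)}\|$ throughout $[0,h]$. By (12),
$$\|U^{(j)}\|\,\|\kappa^{(l-j)}\|\le C.$$
This also holds if $j=l$, since both factors are then bounded.

Let $Q$ be a best uniform approximation of $\kappa$ on $[0,h]$ by polynomials of degree at most $k$, and put $e=\|\kappa-Q\|$. Then $\|Q\|\le2\|\kappa\|\le C$ and $e\le h^{l-j}\|\kappa^{(l-j)}\|$. Therefore
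$$e\,\|U\|\le Ch^{k-2}. \tag{15}$$

By (1), $\vartheta=1-\mathcal T(\kappa\vartheta)$. Define $\Pi_0=1$ and $\Pi_{i+1}=1-\mathcal T(Q\Pi_i)$. Each $\Pi_i$ is a polynomial of degree at most $i(k+2)$, bounded on $[0,h]$, and
$$\|\vartheta-\Pi_{i+1}\|\le Ch^2\big(e+\|\vartheta-\Pi_i\|\big).$$
Thus $\|\vartheta-\Pi_{k-1}\|\le C(h^2e+h^k)$.

Let $U_*$ be the Taylor polynomial of $U$ of degree $k-1$. By (15),
$$\|U\vartheta-U_*\Pi_{k-1}\|\le Ch^k .$$
The polynomial $U_*\Pi_{k-1}$ has no constant term, and its degree is at most $k^2+2k$. By H5, its integral against $K(t/h)\,t\,dt$ vanishes. Integrating over $\omega$ completes the proof. ∎

**Proof of Lemma 3.** Put $T=h^{-\alpha}$. Since $\alpha(d+5)/2>2\alpha+d$, H4 gives
$$\mathbb P\big(\max_iY_i^{-2}>T\big)\le nL\,T^{-(d+7)/2}\le Ch^\alpha .$$
The variables $W_p(X_i)Y_i^{-\ell}\mathbf 1\{Y_i^{-2}\le T\}$ are bounded by $Ch^{-d}T$ and have variance at most $Ch^{-d}$. Their mean differs from $\mathbb E\psi_{\ell,n}(p)$ by at most $C/T$, because $r_{\ell+2}\le C$.

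By Bernstein's inequality, for $A\ge1$, their average deviates from its mean by more than $Ah^\alpha$ with probability at most
$$2\exp(-cAnh^{2\alpha+d})=2n^{-cA}.$$
By H2 we have $\nu_g(\mathcal M)\le L$, so H1 and (1) give $|\mathcal N|\le Cn^{2d}$. A union bound with $A$ large proves the first claim.

For the uncorrected weights, move $p$ by at most $n^{-2}$. On the truncation event, both $\psi_{\ell,n}(p)$ and its expectation change by at most $CTh^{-d-1}n^{-2}\le Ch^\alpha$. This proves the second claim. ∎

**Proof of Lemma 4.** We reduce to the usual chi-square bound for a mixture; see [Tsybakov, 2009, Chapter 2]. Suppose that all the risks are below $\sigma/16$. Put
$$A_i=\{\hat r(p_i)>6/5+\sigma/4\},\qquad A=\bigcup_iA_i .$$
By (6), $r(p_i)\ge6/5+\sigma/2$ under $P_{u_i}$. Markov's inequality gives $P_0^n(A)\le1/4$ and $P_{u_i}^n(A_i)\ge3/4$.

The pair $(d_g(p_i,X),Y)$ has the same law under $P_{u_i}$ and $P_{\bar u_i}$. Hence $P_{\bar u_i}^n(A_i)\ge3/4$ for a distance-based estimator. If $u_i=\bar u_i$, this holds for any estimator.

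The mixture $\bar P=N^{-1}\sum_iP_{\bar u_i}^n$ therefore satisfies $\bar P(A)-P_0^n(A)\ge1/2$. This forces $\chi^2(\bar P,P_0^n)\ge1$. On the other hand, (7) gives
$$\chi^2(\bar P,P_0^n)=\frac1{N^2}\sum_{i,j}\Big(1+4\int\bar u_i\bar u_j\,d\mu\Big)^n-1\le\frac12,$$
a contradiction. ∎

**Proof of Lemma 5.** Put $z_0=1-2\delta^2$. We have $0\le w_\varepsilon\le w_0$ on $[0,1]$, and $w_0\le C\delta^{d-3}$ on $[z_0,1]$. A change of variable gives
$$\int_0^1|D_0|\le\int_{z_0}^1(w_0-w_\varepsilon)\le\int_{z_0}^{(1+\varepsilon)z_0}w_0+\varepsilon\int_{z_0}^1w_0\le C\varepsilon\delta^{d-3}.$$
The same bound follows for the two coefficients in the definition of $D$, and hence for $\int|D|$.

Let $b=w/w_0-1$. It vanishes for $y\le1$, and in particular for $s\le\delta$. For $y\ge1$,
$$\frac{w_\varepsilon}{w_0}=\big(1-(2\varepsilon+\varepsilon^2)\cot^2s\big)^{(d-3)/2},$$
and $\varepsilon\cot^2s\le\varepsilon\delta^{-2}$ is small. On $1\le y\le2$ we have $s\asymp\delta$ and $w_0\asymp\delta^{d-3}$. Differentiating the definition of $w$ therefore gives $|\partial_s^jb|\le C_j\varepsilon s^{-2-j}$.

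Write $x'=(x_3,\dots,x_{d+1})$. On the support of $\chi$ we have $|x'|\asymp s$ and $|\nabla_0^js|\le C_js^{1-j}$. The tensor
$$\sin^2t\,\sin^2s\ g_{\mathbb S^{d-2}}=|dx'|^2-(d|x'|)^2$$
has coefficients homogeneous of degree zero in $x'$. Its $j$-th derivatives are thus $O(s^{-j})$. Leibniz's rule gives (8). In particular $g$ is a smooth metric, equal to $g_0$ near all the singularities of the coordinates.

Finally, freezing $\omega$ along a curve does not increase its length, either for $g$ or for $g_0$. Curves with constant $\omega$ have the same length in both metrics. Each hemisphere $\{\omega=\text{const}\}$ contains $p_a$. The two distances from $p_a$ therefore coincide. ∎

**Proof of Lemma 6.** Write $\Psi=\Psi_{v_a}$.

*An exact cancellation.* Substitute $\tilde z=(1+\varepsilon)z$ in (3). By the definition of $\tilde a$,
$$\cos\rho_a(t,z)=\lambda\cos\rho_{\tilde a}(t,\tilde z),\qquad \lambda=\big(\cos^2a+(1+\varepsilon)^{-2}\sin^2a\big)^{1/2}<1.$$
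Let $F$ be a bounded measurable function vanishing on $(1/2,\infty)$. Then $F(\rho_a(t,z))=\tilde F(\rho_{\tilde a}(t,\tilde z))$, where $\tilde F$ also vanishes on $(1/2,\infty)$. Hence
$$\iint F(\rho_a)\,v_a\,\sin^{d-1}t\ w_\varepsilon(z)\,dt\,dz=\frac1{(1+\varepsilon)|\mathbb S^{d-2}|}\int\tilde F(\rho_{\tilde a})\,v_a\,d\nu_{g_0}=0.$$
The last equality is the mean value property of harmonic functions on the round sphere, together with $v_a(p_{\tilde a})=0$. Since $F$ is arbitrary,
$$\int w_\varepsilon\,E\,\Psi\,dz=0\qquad\text{for almost every }\rho\le1/2. \tag{16}$$

*Bounds on $\Psi$.* The function $\Psi$ is smooth and even in $\tau$. It is therefore a smooth function of $(\sin^2\tau,z)$, uniformly in $a$ and $\varepsilon$. At $\tau=0$, $z=1$ it equals $2v_a(a)\sin^{d-1}a=O(\varepsilon)$. In (9) we have $\tau\le\rho$ and $1-z\le C\rho^2$. Thus, with derivatives taken at fixed $\rho$,
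$$|\Psi|\le C(\varepsilon+\rho^2),\qquad |\partial_z\Psi|+|\partial_z^2\Psi|\le C. \tag{17}$$

*Radii $4\delta\le\rho\le1/2$.* For $z\in[1-2\delta^2,1]$ we have $(1-z^2)\sin^2a\le\frac12\sin^2\rho$. There $|\partial_z^jE|\le C\rho^{-2j}$ for $j\le2$, and (17) gives $|\partial_z^2(E\Psi)|\le C\rho^{-2}$.

By (9) and (16), $I_{v_a}=|\mathbb S^{d-2}|\int DE\Psi\,dz$ for almost every such $\rho$. By (4), we may subtract from $E\Psi$ its Taylor polynomial of degree one at $z=1$. Lemma 5 then gives
$$|I_{v_a}(\rho)|\le C\,\varepsilon\delta^{d-3}\cdot\delta^4\rho^{-2}=C\varepsilon\,\rho^{d-1}(\delta/\rho)^{d+1}.$$
By continuity, this holds for every $\rho$ in the range.

*Radii $\rho\le4\delta$.* Write $w=w_0+bw_0$ in (9). By the round mean value property, the term with $w_0$ equals $v_a(a)$ times the round area of the sphere. It is therefore $O(\varepsilon\rho^{d-1})$.

We also have $\int w_0E\,dz\le C\rho^{d-1}$, because this integral is comparable to the round area. By (17) and $|b|\le C\varepsilon\delta^{-2}$, the other term is at most
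$$C\varepsilon\delta^{-2}(\varepsilon+\rho^2)\rho^{d-1}\le C\varepsilon\rho^{d-1}.\qquad∎$$
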